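# How Many Experiments Does It Take to Learn a Linearized Model? Sharp Bounds for Fully Actuated Systems with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xin, Chiu and Sundaram learn the linearization of a nonlinear system to accuracy $\varepsilon$ from $O(\varepsilon^{-4})$ one-step experiments, each requiring a reset. We determine how far this number can be reduced when experiments may be arbitrarily long and use feedback. We consider $x_{t+1}=f(x_t)+u_t+w_t$ in $\mathbb R^n$, with standard Gaussian noise, fixed confidence, and a known slope bound $\|Df(x)\|\le\ell(\|x\|)$. The answer changes when $\ell(R)$ has order $R^2/\log R$. Below a small multiple of this function, the number of experiments need not depend on $\varepsilon$. Above a large multiple, it must diverge. For $\ell(R)=\Theta(R^p)$ with $p\ge2$, the optimal number is $\Theta((\log\frac1\varepsilon)^{np/2})$. For $\ell(R)=e^{\kappa R^2}$ it is a power of $1/\varepsilon$, and we find the exponent. When $\kappa>2/n^2$, one-step experiments are optimal up to a constant factor.

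## I. Introduction

Controllers for nonlinear plants are often designed from a linearization, which must then be estimated from data collected near the operating point. Process noise pushes the state away from that point, and a strong nonlinearity can prevent it from returning.

The method of [1] avoids this difficulty by resetting the state after every step. With $N$ experiments its error is $O(N^{-1/4})$, a rate made explicit in [2]. It needs no global Lipschitz condition, unlike the single-trajectory method of [3]. However, a reset can cost far more than a time step. A simulation in [1] shows a long trajectory diverging under random inputs, which leaves open how many resets a well-designed feedback could save.

Existing results do not answer this question. The rates for estimating a derivative from chosen evaluation points [4] or random ones [5] count samples and involve no dynamics. Guarantees for nonlinear identification from trajectories typically use a known parametric structure [6], [7] or stability [8]. The number of trajectories is studied in [9] for linear regression.

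The closest work concerns the limits of feedback. For scalar Lipschitz uncertainty and bounded disturbances, Xie and Guo [10] found the critical Lipschitz constant $3/2+\sqrt2$ for stabilization. Liu [11] treats the vector case. For $x_{t+1}=\theta x_t^b+u_t+w_t$ with one unknown parameter and Gaussian noise, Guo [12] found the critical exponent $b=4$; see also [13]. These results decide whether a single trajectory can be stabilized. We count how many trajectories must be lost before a prescribed accuracy is reached.

For fully actuated systems with Gaussian noise, our contributions are the following.

- We prove a lower bound on the number of experiments under a mild growth condition on the slope bound $\ell$. It allows arbitrary initial states, randomized feedback and experiments of any length.
- We show that if $\ell(R)$ is at most a small multiple of $R^2/\log R$, then a fixed batch of one-step experiments and one long experiment achieve any accuracy. The order $R^2/\log R$ is sharp.
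- We determine the optimal number of experiments up to constants for polynomial $\ell$, and its exponent for $\ell(R)=e^{\kappa R^2}$.

We borrow nearest-neighbor cancellation from [10], the use of a random plant to prove escape from [12], and the two-point testing argument from [14].

Section II fixes notation and Section III states the problem and the algorithms. Section IV contains the proofs, Section V evaluates the bounds, and Section VI concludes.

## II. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for the coordinate vectors, and $\mathcal B(x,r)$ for a closed ball, with $\mathcal B(r)=\mathcal B(0,r)$. Constants $C_n$ depend only on $n$. Constants $c,C>0$ may also depend on the parameters $\beta,\delta,\eta$ below. Their values may change between lines. The meaning of "large" may depend on these parameters and on $\ell$. For $w\sim\mathcal N(0,I_n)$ we use
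$$P(\|w\|>s)\le C_ns^ne^{-s^2/2},\qquad s\ge1. \tag{1}$$

## III. Problem Formulation and System Identification Algorithms

Consider the system
$$x_{t+1}=f(x_t)+u_t+w_t,\qquad x_t,u_t\in\mathbb R^n, \tag{2}$$
where the $w_t$ are independent $\mathcal N(0,I_n)$ vectors and the state is measured exactly. Each transition gives a *record* $(x_t,y_t)$, where $y_t=x_{t+1}-u_t=f(x_t)+w_t$. We call $m_t=f(x_t)+u_t$ the *mean* of the transition. The goal is to estimate $A=Df(0)$ and $o=f(0)$.

Fix $\beta>0$ and a nondecreasing function $\ell:[0,\infty)\to[1,\infty)$.

**Assumption 1.** The map $f$ is $C^2$, and
$$\|f(x)-o-Ax\|\le\beta\|x\|^2\ \text{ on }\mathcal B(1),\qquad \|Df(x)\|\le\ell(\|x\|)\ \text{ on }\mathbb R^n.$$
We denote the class of such maps by $\mathcal F_\ell$.

**Remark 1.** The first condition is the remainder assumption of [1], up to the choice of norms and radius. Every $C^2$ map satisfies Assumption 1 for some $\beta$ and $\ell$.

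A *learner* runs at most $N$ experiments in sequence. Using all past observations and private randomness, it chooses each initial state, each input, and when each experiment ends. Its total number of transitions has a deterministic bound, which may be arbitrarily large.

**Definition 1.** Fix $\delta\in(0,1/3]$. Let $N_\ell(\varepsilon)$ be the least $N$ for which some learner returns $\hat A,\hat o$ satisfying
$$P_f\big(\|[\hat A\ \ \hat o]-[A\ \ o]\|\le\varepsilon\big)\ge1-\delta\quad\text{for every }f\in\mathcal F_\ell.$$

Throughout, $\varepsilon$ is smaller than a constant depending on $n$ and $\beta$. We use one estimator and two ways of collecting data.

**Algorithm 1: Estimation.** *Input:* records, a width $h$ and an integer $m$.

1. Let $S_0=\mathcal B(0,h/(4\sqrt n))$ and $S_i=\mathcal B(he_i,h/(4\sqrt n))$ for $1\le i\le n$.
2. Let $(\bar x_i,\bar y_i)$ be the average of the first $m$ records with state in $S_i$. If some set has too few records, return zero.
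3. Return the solution of $\hat o+\hat A\bar x_i=\bar y_i$, $0\le i\le n$.

**Algorithm 2: Data acquisition with a fixed map.** *Input:* a radius $\rho$, a number $\eta\in(0,1]$ and a horizon $T$.

1. Put $r=\eta\rho/16$. Choose an $(r/\ell(\rho))$-net inside $\mathcal B(\rho)$ with $J\le(1+32\ell(\rho)/\eta)^n$ points.
2. Run $\lceil 2nr^{-2}\log(8nJ/\delta)\rceil$ one-step experiments from each net point. Let $\hat f(x)$ be the average of $y$ at the net point nearest to $x$.
3. Starting from $0$, make $T$ transitions with $u_t=-\hat f(x_t)$. Reset to $0$ whenever the state leaves $\mathcal B(\rho)$.

**Algorithm 3: Data acquisition with a growing map.** *Input:* a radius $R_0$ and a horizon $T$.

For $k\ge0$, put
$$R_k=2^kR_0,\qquad s_k=10(2n+1)\frac{\log R_k}{R_k}.$$
Let $\mathcal C_k$ be a grid partition of $\mathbb R^n$ into cubes of diameter $1/R_k$. A *$k$-representative* is the earliest record whose state lies in a given cube of $\mathcal C_k$.

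1. Run a one-step experiment from a point of each cube of $\mathcal C_0$ that meets $\mathcal B(R_0/4)$.
2. Run one experiment of length $T$ from $x_0=0$. At time $t$, let $k(t)$ be the least $k$ with $x_0,\dots,x_t\in\mathcal B(R_k)$. Choose a $k(t)$-representative $(x,y)$ with $\|x-x_t\|\le2s_{k(t)}$ and apply $u_t=-y$. If there is none, apply $u_t=0$.

## IV. Theoretical Analysis

Lemmas 1–3 analyze the algorithms, and Lemma 4 constructs the hard systems. The main results follow in Section IV-B.

### A. Intermediate results

The first lemma is a standard local regression estimate.

**Lemma 1.** There are choices $h=c\varepsilon$ and $m=\lceil C\varepsilon^{-4}\rceil$ with the following properties, for every $f\in\mathcal F_\ell$ and every learner.

(a) With probability at most $\delta/4$, each $S_i$ has $m$ records and yet Algorithm 1 has error greater than $\varepsilon$.

(b) For $b\ge0$, put $T(b)=\lceil C\varepsilon^{-(n+4)}e^{(b+1)^2/2}\rceil$, with a suitable $C$. Fix a block of $T(b)$ consecutive transitions. With probability at most $\delta/4$, all their means lie in $\mathcal B(b)$ and yet at most $m$ of them end in some $S_i$.

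*Proof.* (a) Whether a record is among the first $m$ in $S_i$ is decided before its noise is drawn. The sum of the selected noises therefore has second moment at most $nm$. Take $m\ge4n(n+1)/(\delta h^4)$. Outside an event of probability $\delta/4$, all $n+1$ sums have norm at most $mh^2$. Since $S_i\subset\mathcal B(2h)\subset\mathcal B(1)$, we then have
$$\|\bar y_i-o-A\bar x_i\|\le(4\beta+1)h^2.$$
The matrix with columns $\bar x_i-\bar x_0$ is within $h/2$ of $hI_n$, so its inverse has norm at most $2/h$. Hence $\|\hat A-A\|\le Ch$ and $\|\hat o-o\|\le Ch^2$. Choosing $h=c\varepsilon$ proves (a).

(b) A transition with mean in $\mathcal B(b)$ ends in $S_i$ with conditional probability at least $\pi=c\varepsilon^ne^{-(b+1)^2/2}$. The probability in question is thus at most $(n+1)P(\mathrm{Bin}(T(b),\pi)\le m)$. Choose the constant so that $T(b)\pi\ge\max\{2m,16(n+1)/\delta\}$, and apply Chebyshev's inequality. ∎

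The next lemma controls the order in which two sets are visited.

**Lemma 2.** Let $(x_t)$ be adapted to a filtration $(\mathcal H_t)$, and let $\sigma$ be a stopping time. Suppose that on $\{t<\sigma\}$,
$$P(x_{t+1}\in S\mid\mathcal H_t)\le q\,P(x_{t+1}\in S'\mid\mathcal H_t).$$
Then the probability that some $t<\sigma$ has $x_{t+1}\in S$ and $x_1,\dots,x_t\notin S'$ is at most $q$.

*Proof.* A union bound gives at most $q\sum_tP(x_1,\dots,x_t\notin S',\ x_{t+1}\in S')$. The events in this sum are disjoint. ∎

We use it to show that Algorithm 3 has a nearby record whenever it needs one. Put
$$\alpha_1=\frac1{1280(2n+1)}.$$

**Lemma 3.** Suppose that $\ell(R)\le\alpha_1R^2/\log R$ for all large $R$. Run Algorithm 3 with $R_0$ large and $T=\infty$. For every $f\in\mathcal F_\ell$, with probability at least $1-C_n/R_0$,
$$\|m_t\|\le R_{k(t)}/8\quad\text{for all }t\ge0. \tag{3}$$

*Proof.* Let $\tau$ be the first time at which (3) fails. Let $\sigma_k$ be the minimum of $\tau$ and the first $t$ with $x_t\notin\mathcal B(R_k)$. Thus $\|m_t\|\le R_k/8$ for $t<\sigma_k$. At most $C_nR_k^{2n}$ cubes of $\mathcal C_k$ meet $\mathcal B(2R_k)$. For each $k$ and each such cube $Q$, we exclude up to three events.

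*(i) A noisy representative.* Exclude the event that the representative of $Q$ has noise of norm greater than $R_k/16$. By (1), it has probability at most $e^{-cR_k^2}$.

*(ii) An inner cube left unvisited.* Suppose that $k\ge1$ and $Q$ meets $\mathcal B(R_k/4)$. For $t<\sigma_{k-1}$ we have $\|m_t\|\le R_k/16$. Leaving $\mathcal B(R_{k-1})$ then requires $\|w_t\|>7R_k/16$. In contrast, all of $Q$ is within $5R_k/16+1/R_k$ of $m_t$, and $Q$ has volume $(\sqrt nR_k)^{-n}$. Lemma 2 therefore applies with
$$\sigma=\sigma_{k-1},\quad S=\mathbb R^n\setminus\mathcal B(R_{k-1}),\quad S'=Q,\quad q=e^{-cR_k^2}.$$
Exclude the event that it describes.

*(iii) An outer cube visited too early.* Suppose that $Q$ contains a point $z$ with $\|z\|>R_k/4$. Put $e=z/\|z\|$ and $Q'=Q-s_ke$. For $x\in Q$ and $t<\sigma_k$,
$$\|x-m_t\|^2-\|x-s_ke-m_t\|^2\ge2s_k\Big(\frac{R_k}8-\frac1{R_k}\Big)-s_k^2\ge\frac{s_kR_k}5.$$
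Comparing Gaussian densities, Lemma 2 applies with
$$\sigma=\sigma_k,\quad S=Q,\quad S'=Q',\quad q=e^{-s_kR_k/10}=R_k^{-(2n+1)}.$$
Exclude this event as well.

Summing over $Q$ and $k$, the excluded events have probability at most $C_n/R_0$. Suppose that none occurs and that $\tau<\infty$. Put $k=k(\tau)$, and let $Q\in\mathcal C_k$ contain $x_\tau$.

If $\|x_\tau\|\le R_k/4$, then $Q$ already has a representative. This follows from step 1 when $k=0$. When $k\ge1$ it follows from (ii), since the trajectory has left $\mathcal B(R_{k-1})$ by time $\tau$.

If $\|x_\tau\|>R_k/4$, then $0\le\tau-1<\sigma_k$, and (iii) shows that $Q'$ was visited before time $\tau$. The grid cube containing that visit has a representative within $s_k+2/R_k\le2s_k$ of $x_\tau$.

In both cases the algorithm finds a representative, whose state lies in $\mathcal B(2R_k)$. By (i) and the choice of $\alpha_1$,
$$\|m_\tau\|\le2s_k\ell(2R_k)+R_k/16\le R_k/8.$$
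This contradicts the definition of $\tau$. ∎

We now construct systems on which a learner with few experiments rarely visits a small neighborhood of the origin.

**Lemma 4.** There is a constant $\alpha_2>0$, depending only on $n$, with the following property. Suppose that $\ell(R)/R^{3/2}$ is nondecreasing for large $R$. Let $\eta\in(0,1]$ and let $\rho$ be large. For every learner with at most $N$ experiments, every $h\in(0,1]$ and every $\nu\ge1$, some $f_0\in\mathcal F_\ell$ vanishes on $\mathcal B(\rho)$ and satisfies
$$P_{f_0}\big(\text{more than }\nu\text{ states lie in }\mathcal B(h)\big)\le\frac{CNe^{\alpha_2\rho^2/\ell(\rho)}}{\ell(\rho)^n}+\frac{2N}{\nu}\Big(1+h^ne^{(1+\eta)\rho^2/2}\Big). \tag{4}$$

*Proof.* We prove (4) on average over a random $f$.

**Step 1: The random system.** Fix a smooth $\psi:\mathbb R^n\to[0,1]$ that is supported in $(-1,1)^n$ and equals $1$ on $[-\frac12,\frac12]^n$. Let $K_0$ and $K\ge3$ be constants depending only on $n$, chosen below, and put
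$$d=K_0K\rho/\ell(\rho).$$
For large $\rho$ we have $\sqrt n\,d\le1$. A *site* is a point $v\in d\mathbb Z^n$ with $\|v\|\ge\rho+1$. Its *core* is $v+[-d/2,d/2)^n$. Let the $\xi_v$ be independent and uniform on $[-1,1]^n$, and define
$$f(x)=\sum_{\text{sites }v}a_v\,\xi_v\,\psi\Big(\frac{x-v}d\Big),\qquad a_v=K\rho\Big(\frac{\|v\|}\rho\Big)^{3/2}.$$

This map is smooth and vanishes on $\mathcal B(\rho)$. At any other $x$, at most $2^n$ terms contribute, and each has $\|v\|\le2\|x\|$. For a suitable $K_0$, independent of $K$,
$$\|Df(x)\|\le\frac{K_0K\rho}d\Big(\frac{\|x\|}\rho\Big)^{3/2}=\ell(\rho)\Big(\frac{\|x\|}\rho\Big)^{3/2}\le\ell(\|x\|).$$
Thus every realization belongs to $\mathcal F_\ell$.

**Step 2: What the learner has uncovered.** List all states in chronological order, including the first and last state of each experiment. We use the following terms.

- A state $z$ *touches* a site $v$ if $\|z-v\|_\infty<d$.
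- A state is *fresh* if it lies in the core of a site that no earlier state has touched.
- A state is a *leak* if it is not fresh but touches a previously untouched site.
- A transition from a fresh state with site $v$ is a *break* unless it ends in a fresh state whose site $v'$ has $\|v'\|\ge2\|v\|$.
- A *run* is a maximal sequence of consecutive fresh states in one experiment with no break between them.

Given the learner's randomness, the states up to the current one, and the coefficients touched before the current state, all other coefficients remain independent and uniform. This follows by induction, because the law of a transition depends only on coefficients touched by its starting state.

Put $M=\lfloor\mu(\rho/d)^n\rfloor$, where $\mu\in(0,1]$ will depend only on $n$ and $\eta$. For large $\rho$ we have $M\ge c\ell(\rho)^n$. Halt the learner as soon as the number of runs begun plus the number of leaks reaches $M$. Until the last paragraph of the proof, all counts refer to this halted process.

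We claim that at all times, every measurable set $Z$ of diameter at most $\Delta$, where $\Delta\ge\rho$, satisfies
$$\operatorname{vol}\big(Z\cap\{\text{cores of touched sites}\}\big)\le C_n\mu\rho^n\log(2\Delta/\rho). \tag{5}$$
Indeed, a touched site whose core meets $Z$ was first touched by a leak or a fresh state within distance $2$ of $Z$. Suppose that two such fresh states belong to one run, with sites $v$ and later $v'$. Then
$$\|v'\|/2\le\|v'-v\|\le\Delta+5.$$
Norms of sites exceed $\rho$ and at least double along a run. Each run therefore contains at most $C_n\log(2\Delta/\rho)$ such states. There are at most $M$ runs and leaks in total, each state touches at most $2^n$ sites, and each core has volume $d^n$. This proves (5).

**Step 3: There are few runs.** Consider a transition from a fresh state with site $v$, and put $\lambda=\|v\|/\rho$. Condition on the past, the input, the current noise, and every coefficient except $\xi_v$. The next state is then uniform on a cube $Z$ of side $2a_v$.

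A break requires this state to lie in $\mathcal B(2\rho\lambda+1)$ or in the core of a touched site. By (5), its conditional probability is at most
$$\frac{(6\rho\lambda)^n+C_n\rho^n\log(4\sqrt nK\lambda^{3/2})}{(2K\rho\lambda^{3/2})^n}\le\frac{C_n}{\sqrt{K\lambda}}.$$
Fix $K$ so that the right side is at most $1/(8\sqrt\lambda)$. Along a run, $\lambda\ge1$ at least doubles at each step, so these bounds sum to at most $1/2$.

Let $U$ be the number of runs and $V$ the number of breaks. Both are bounded, and we have shown that $EV\le EU/2$. Every run ends with a break or with the end of an experiment, so $U\le V+N$. Hence
$$EU\le2N,\qquad EV\le N. \tag{6}$$

**Step 4: Every other transition risks starting a run.** Consider a transition from a state that is not fresh. Given the past, the input and all coefficients, the next state has law $\mathcal N(m_t,I_n)$. Let $p_t$ be the conditional probability that it is fresh. In that case it starts a run, so (6) gives
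$$E\sum p_t\le2N, \tag{7}$$
where the sum is over all such transitions in all experiments.

Put $r=\eta\rho/8$. There is a ball $Z$ of radius $r$ whose center is at distance $\rho+2+r$ from $m_t$ and whose points all have norm at least $\rho+2$. Every point of $Z$ lies in the core of a site. Fix $\mu$ so small that, by (5), cores of touched sites cover at most half of $Z$. For large $\rho$,
$$p_t\ge\frac{\operatorname{vol}(Z)}{2(2\pi)^{n/2}}e^{-(\rho+2+2r)^2/2}\ge e^{-(1+\eta)\rho^2/2}. \tag{8}$$

Next we bound the conditional probability of a leak. By (1) and (8),
$$P(\|w_t\|>2\rho)\le e^{-\rho^2}\le p_t.$$
If $\|w_t\|\le2\rho$, any site $v$ touched by the next state has $\|v-m_t\|\le2\rho+1$. On the cube $v+(-d,d)^n$, the logarithm of the Gaussian density then varies by at most $6\sqrt n\,d\rho$. So the probability of touching $v$ is at most $2^ne^{6\sqrt n\,d\rho}$ times the probability of landing in its core.

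Cores are disjoint. Summing over untouched sites, the probability of a leak is at most $\Gamma p_t$, where
$$\Gamma=1+2^ne^{\alpha_2\rho^2/\ell(\rho)},\qquad\alpha_2=6\sqrt nK_0K.$$

**Step 5: Counting.** Each leak is an initial state, the result of a break, or the result of a transition treated in Step 4. By (6) and (7), the expected number of runs and leaks is at most
$$2N+(N+N+2\Gamma N)\le4\Gamma N.$$
The learner is therefore halted with probability at most $4\Gamma N/M$.

The same three cases cover the states in $\mathcal B(h)$. A transition from Step 4 ends there with conditional probability at most $h^n$. By (8), this is at most $h^ne^{(1+\eta)\rho^2/2}p_t$. The expected number of states in $\mathcal B(h)$ is thus at most
$$2N\big(1+h^ne^{(1+\eta)\rho^2/2}\big).$$

The original process agrees with the halted one unless halting occurs. Markov's inequality now gives (4) on average over $f$, and hence for some realization $f_0$. ∎

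### B. Main results

**Theorem 1 (Lower bound).** Consider system (2), and suppose that $\ell(R)/R^{3/2}$ is nondecreasing for large $R$. For every $\eta\in(0,1]$, all large $\rho$ and all small $\varepsilon$,
$$N_\ell(\varepsilon)\ge c\min\Big\{\varepsilon^{-4},\ \ \varepsilon^{-(n+4)}e^{-(1+\eta)\rho^2/2},\ \ \ell(\rho)^ne^{-\alpha_2\rho^2/\ell(\rho)}\Big\}. \tag{9}$$

*Proof.* Put $h=6\varepsilon/\beta$ and $\nu=\lfloor\beta^2/(8100\varepsilon^4)\rfloor$. Suppose that a learner meets Definition 1 with fewer experiments than the right side of (9). If $c$ is small, Lemma 4 gives an $f_0$ for which the probability in (4) is at most $0.1$.

Let $\chi:\mathbb R^n\to[0,1]$ be smooth, supported in $\mathcal B(1)$ and equal to $1$ on $\mathcal B(1/2)$. Define
$$f_1=f_0+g,\qquad g(x)=3\varepsilon x\,\chi(x/h).$$
Then $\|g(x)-3\varepsilon x\|\le6\varepsilon\|x\|^2/h=\beta\|x\|^2$ and $\|Dg\|\le C_n\varepsilon\le1$. Since $g$ is supported where $f_0$ vanishes, $f_1\in\mathcal F_\ell$. Moreover,
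$$Df_0(0)=0,\qquad Df_1(0)=3\varepsilon I_n,\qquad\sup\|g\|\le18\varepsilon^2/\beta.$$

Stop the learner when it reaches its $(\nu+1)$-th state in $\mathcal B(h)$. By the chain rule, the Kullback–Leibler divergence between the laws of the stopped process under $f_0$ and $f_1$ is at most
$$\frac\nu2\Big(\frac{18\varepsilon^2}\beta\Big)^2\le0.02.$$
By Pinsker's inequality, their total variation distance is at most $0.1$.

Let $G$ be the event that the learner is not stopped and returns $\|\hat A\|\le\varepsilon$. Then $P_{f_0}(G)\ge0.9-\delta$, so $P_{f_1}(G)\ge0.8-\delta>\delta$. Under $f_1$, the error on $G$ is at least $2\varepsilon$. This is a contradiction. ∎

**Theorem 2 (Upper bounds).** Consider system (2).

(a) If $\ell(R)\le\alpha_1R^2/\log R$ for all large $R$, then $N_\ell(\varepsilon)$ is bounded independently of $\varepsilon$.

(b) For every $\ell$, every $\eta\in(0,1]$, all large $\rho$ and all small $\varepsilon$,
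$$N_\ell(\varepsilon)\le C\min\Big\{\varepsilon^{-4},\ \ \varepsilon^{-(n+4)}e^{-(1-\eta)\rho^2/2}+\ell(\rho)^n\Big(1+\frac{\log\ell(\rho)}{\rho^2}\Big)\Big\}. \tag{10}$$

*Proof.* (a) Choose $R_0$ so that (3) holds with probability at least $1-\delta/4$. Algorithm 3 then uses at most $C_nR_0^{2n}$ experiments, whatever its horizon.

Given $\varepsilon$, run it with $T=T(R_k/8)$. The probability that (3) holds and the state leaves $\mathcal B(R_k)$ within $T$ steps is at most
$$T(R_k/8)\,P(\|w\|>7R_k/8).$$
By (1), this tends to zero as $k\to\infty$. Choose $k$ so that it is at most $\delta/4$. Then all $T$ means lie in $\mathcal B(R_k/8)$ with probability at least $1-\delta/2$. Every visit to $S_i$, except possibly one at the final time, gives a record. The two parts of Lemma 1 complete the proof.

(b) The bound $C\varepsilon^{-4}$ is the rate of [1], [2]. It also follows from Lemma 1(a), using $m$ one-step experiments in each $S_i$.

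For the other bound, use Algorithm 2. Step 2 takes at most $C\ell(\rho)^n(1+\rho^{-2}\log\ell(\rho))$ experiments. An average of $j$ noise vectors has norm greater than $r$ with probability at most $2ne^{-jr^2/(2n)}$. So, with probability at least $1-\delta/4$,
$$\|\hat f-f\|\le2r\quad\text{on }\mathcal B(\rho).$$

Condition on such an $\hat f$. Every mean in step 3 lies in $\mathcal B(2r)$. Take $T=T(2r)$. For large $\rho$,
$$T\le C\varepsilon^{-(n+4)}e^{\eta\rho^2/4},\qquad q:=P(\|w\|>\rho-2r)\le e^{-(1-\eta/2)\rho^2/2}.$$
The expected number of resets is at most $Tq\le C\varepsilon^{-(n+4)}e^{-(1-\eta)\rho^2/2}$. Abort if more than $4Tq/\delta$ resets are required, which has probability at most $\delta/4$. Lemma 1 accounts for the remaining failure probability $\delta/2$. ∎

**Remark 2 (Interpretation of Theorems 1 and 2).**

**Trade-off between mapping and restarting.** Mapping $\mathcal B(\rho)$ accurately enough to control the system takes about $\ell(\rho)^n$ experiments. A trajectory then stays in this ball for about $e^{\rho^2/2}$ steps. About $\varepsilon^{-(n+4)}$ steps are needed in all, which is the random-design rate of [5].

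**Source of the threshold.** A Gaussian state that crosses radius $R$ overshoots by about $1/R$. Among polynomially many crossings, the largest overshoot has order $(\log R)/R$. The resulting cancellation error has order $\ell(R)(\log R)/R$. If this is well below $R$, the state returns and the map grows without a reset. If it is well above $R$, Lemma 4 shows that enlarging the map costs experiments.

**Role of the input.** Theorem 1 also holds for $x_{t+1}=f(x_t)+Bu_t+w_t$ with any matrix $B$, because a learner for that system is a special learner for (2). The bounds obtained from Algorithms 2 and 3 use full actuation. They save resets by using more transitions than [1].

## V. Examples

We evaluate the bounds for system (2) as $\varepsilon\to0$, with $n,\beta,\delta$ and $\ell$ fixed. Enlarging $\ell$ cannot decrease $N_\ell$. To obtain a lower bound, we may therefore replace $\ell$ by a smaller function that satisfies the hypothesis of Theorem 1.

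### A. Systems with polynomial growth

**Corollary 1.**

(a) If $\ell(R)\le\alpha_1R^2/\log R$ for large $R$, then $N_\ell(\varepsilon)=O(1)$. If $\ell(R)\ge\alpha_2R^2/\log R$ for large $R$, then $N_\ell(\varepsilon)\to\infty$.

(b) If $\ell(R)=\Theta(R^p)$, then
$$N_\ell(\varepsilon)=\begin{cases}\Theta(1),&0\le p<2,\\[2pt] \Theta\big((\log\frac1\varepsilon)^{np/2}\big),&p\ge2.\end{cases}$$

*Proof.* The bounded cases follow from Theorem 2(a). For the lower bounds, take $\eta=1$ and $\rho^2=\log(1/\varepsilon)$ in (9). Its first two terms are then at least $\varepsilon^{-4}$.

For $\ell(R)=\alpha_2R^2/\log R$, the third term is $\ell(\rho)^n/\rho$, which diverges. For a constant multiple of $R^p$ with $p\ge2$, the ratio $\rho^2/\ell(\rho)$ is bounded, so the third term has order $\rho^{np}$.

For the matching upper bound, take $\eta=1/2$ and $\rho^2=4(n+4)\log(1/\varepsilon)$ in (10). ∎

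Thus the slope of a cubic is the first power-law slope for which additional accuracy requires additional experiments.

The strongly nonlinear example of [1] has $n=2$ and slope of order $R^4$. The class with this slope bound needs $\Omega(\log^4(1/\varepsilon))$ experiments under any input matrix, and this order is attained with full actuation. This statement concerns the whole nonparametric class. Knowing that $f$ is a polynomial would change the problem.

### B. Systems for which one-step experiments are optimal

**Corollary 2.** Let $\ell(R)=e^{\kappa R^2}$ with $\kappa>0$, and put
$$\theta=(n+4)\frac{2n\kappa}{1+2n\kappa}.$$
Then $N_\ell(\varepsilon)=\varepsilon^{-\min\{4,\theta\}+o(1)}$. If $\kappa>2/n^2$, then $N_\ell(\varepsilon)=\Theta(\varepsilon^{-4})$.

*Proof.* Take $\rho^2=2(n+4)\log(1/\varepsilon)/(1+2n\kappa)$. Then
$$\ell(\rho)^n=\varepsilon^{-(n+4)}e^{-\rho^2/2}=\varepsilon^{-\theta}.$$
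Also $\rho^2/\ell(\rho)\to0$ and $\rho^{-2}\log\ell(\rho)=\kappa$. Substitute into (9) and (10), let $\varepsilon\to0$, and then let $\eta\to0$. This gives the exponent.

Finally, $\theta>4$ exactly when $\kappa>2/n^2$. In that case, for a small fixed $\eta$ and all small $\varepsilon$, the minimum in (9) is $\varepsilon^{-4}$. ∎

## VI. Conclusion and Future Work

We bounded the number of experiments needed to learn a linearization of a fully actuated system with Gaussian noise. Long experiments with feedback reduce the $\varepsilon^{-4}$ resets of [1] to a constant when the slope is below a small multiple of $R^2/\log R$. For slopes of order $R^p$ with $p\ge2$, they reduce it to order $(\log\frac1\varepsilon)^{np/2}$ and no further. For slopes $e^{\kappa R^2}$ with $\kappa>2/n^2$, they save at most a constant factor.

We have not determined the critical constant between $\alpha_1$ and $\alpha_2$, the optimal dependence on $\delta$, or matching upper bounds for underactuated systems.
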